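\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[noend,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Gen}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dm}{d_{\max}}
\newcommand{\Opt}{\mathbf{Opt}}
\newcommand{\Rew}{\mathbf{Rew}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\alg}{\textsc{gibbs-cbb}\xspace}
\newcommand{\ucb}{\textsc{ucb-gibbs}\xspace}

\title{A $(3/4-\eps)$-Approximation of the Optimal Online Policy\\ for Contextual Blocking Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

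\begin{document}
\maketitle

\begin{abstract}
In a contextual blocking bandit, the mean rewards depend on an i.i.d.\ context, and an arm that is played becomes unavailable for a fixed number of rounds. As the delays grow, no online algorithm can guarantee more than half of the reward of a clairvoyant (Basu et al., AISTATS 2021). To our knowledge, one half is also the best factor known against the optimal \emph{online} policy, which solves an exponentially large Markov decision process. For every fixed $\eps>0$, we give an algorithm that collects a $3/4-\eps$ fraction of the reward of that policy, in time polynomial in the number of arms, the number of contexts and the largest delay. With unknown mean rewards, the same ratio is attained with approximate regret that is bounded uniformly in the horizon. We also show that our relaxation cannot yield more than $15/19\approx0.789$, and that a ratio of $0.878$ is Unique-Games-hard. The algorithm assigns contexts by comparing scores drawn from a Gibbs measure. The analysis rests on a monotonicity property of this measure, and on state-dependent clocks that keep it exactly stationary in discrete time.
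\end{abstract}

\section{Introduction}
Blocking bandits \cite{BSSS19} model resources, such as servers, vehicles or workers, that take time to return after each use. Basu, Papadigenopoulos, Caramanis and Shakkottai \cite{BPCS21} introduced \emph{contextual blocking bandits} (CBB), in which the value of a resource depends on the randomly drawn task that it serves. They proved that $\frac{\dm}{2\dm-1}$, where $\dm$ is the largest delay, is the exact asymptotic competitive ratio against a clairvoyant who sees all future contexts. They also showed how to attain this ratio with logarithmic regret.

That ratio measures the cost of not seeing the future, which every algorithm has to pay. What a learner could hope to match is the optimal online policy. In \cite{BPCS21} this policy is replaced by the clairvoyant, because its state space is exponential in the number of arms. The replacement is costly: even with one arm and one context, the resulting algorithm gives up almost half of the available reward when the delay is long. We return to the online benchmark, and show that an efficient algorithm can secure essentially three quarters of it on every instance.

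\subsection{Key challenges}
An online policy cannot make the availability of an arm depend on the context that is about to arrive. So if it gives context $j$ to arm $i$ with probability $x_{i,j}$, then the arm is available with probability at least $x_{i,j}$. Suppose that we imitate the policy at $3/4$ of its rates. Then arm $i$ is available with probability at least $\frac14+\frac34x_{i,j}$, and the other arms leave context $j$ untouched with at least the same probability. If these two events were independent, the imitation would be possible, because
\begin{equation}\label{eq:intro}
\left(\tfrac14+\tfrac34x\right)^2\ \geq\ \tfrac34x .
\end{equation}
Unfortunately, they are correlated in the wrong direction. When the other arms are blocked, their contexts overflow to arm $i$ and block it as well. Arms therefore tend to be unavailable together, as in an Erlang loss system.

Discrete time is a second obstacle. Loss systems with tractable stationary laws typically require Poisson arrivals. Here, arms with short delays interact as in periodic scheduling, and the contexts that they leave to the other arms are not independent over time. Moreover, a very rare context may carry most of the reward, so we need guarantees for individual arm-context pairs.

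\subsection{Our contribution}
\begin{itemize}
\item For the full-information problem, we give a polynomial-time $(3/4-\eps)$-approximation of the optimal online policy, for arbitrary rewards, delays and context distribution (Theorem~\ref{thm:main}). It rests on two ideas.
\begin{itemize}
\item \emph{Scores and offsets.} Each arm carries a score, and a context goes to the arm whose score exceeds an arm-context offset by the largest amount. The scores follow a Gibbs measure. We prove that an arm with offset zero wins at least as often as the independence heuristic predicts (Lemma~\ref{lem:key}). It follows that offsets realizing the rates in \eqref{eq:intro} exist and can be found by local search.
\item \emph{Compensating clocks.} A constant number of heavily used arms are controlled through their exact Markov decision process. The remaining arms recover on simulated clocks, whose speeds cancel the irregularity of the contexts that reach them. The Gibbs measure is then exactly stationary, and the clocks rarely run far ahead of real time.
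\end{itemize}
\item For the bandit problem, we obtain the same ratio with approximate regret $\tilde{\mathcal O}(\sqrt{kmT}+km\dm/\eps)$, for $k$ arms, $m$ contexts and $T$ rounds. On each instance, the regret is also bounded independently of $T$ (Theorem~\ref{thm:bandit}).
\item We show that no rounding of our relaxation can beat $15/19$ (Proposition~\ref{prop:gap}). We also rule out an approximation scheme unless $\mathrm P=\mathrm{NP}$, and prove that the ratio $0.878$ is Unique-Games-hard (Theorem~\ref{thm:hard}).
\end{itemize}
The exact threshold between $3/4$ and $0.878$ remains open. Our running time is polynomial in $\dm$, rather than in $\log\dm$, and its degree grows very quickly with $1/\eps$. When all delays are at least $\eps^{-30}$, it can be made polynomial in $1/\eps$ as well.

\subsection{Related work}
Full-information CBB is a form of online matching with reusable resources. In that setting, the factor $1/2$ is known against a linear relaxation \cite{DSSX18,BPCS21} and against the optimal dynamic program \cite{RST20}. Better factors are known for a single context \cite{BSSS19} and for resources with many copies \cite{FNS22}. For one pool of identical units, static pricing earns $15/19$ of the dynamic optimum \cite{BES22}, and Proposition~\ref{prop:gap} is a discrete version of the Erlang system behind that constant.

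Approximations of the optimal online policy for matching \emph{without} reuse begin with \cite{PPSW21}, and the ratio $0.678$ is proved in \cite{BDPSW25}. For stationary matching with impatient agents, the ratio $1-1/e$ of \cite{AS22} was improved by a small constant in \cite{AAPS24}. These models differ from ours, since a matched resource never returns. We take from this literature the availability constraint of our relaxation \cite{TT22,PPSW21}. Embedding a small exact dynamic program in a linear relaxation follows \cite{ANSS19}. Teng and Yang \cite{TY26} prove APX-hardness for i.i.d.\ matching without reuse. Like theirs, our reduction lets frequent requests fix an assignment and rare requests test it.

For zero offsets, integrating out our scores gives the product form of Adan and Weiss \cite{AW12} for the longest-idle-server rule. Aminian, Niazadeh and Nuti \cite{ANN26} allocate reusable resources under Poisson arrivals by fitting a Gibbs measure to prescribed marginals and starting from a sample of it. We share this outline. Their measure lives on feasible sets and their benchmark is clairvoyant, which gives $1/2$ for a unit resource. The monotonicity argument in Lemma~\ref{lem:key} is familiar from random surfaces \cite{S05}, and Lemma~\ref{lem:stat} is a partial balance argument in the style of \cite{K79}. The learning step uses standard optimism, as in combinatorial bandits \cite{WC17}.

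\section{Problem definition}\label{sec:def}
\paragraph{Model.}
There is a set $\A$ of $k$ arms and a set $\C$ of $m$ contexts. In round $t$, a context $C_t$ is drawn independently from a known distribution $\{f_j\}_{j\in\C}$. The player sees it, and then plays one available arm or skips. Playing arm $i$ under context $j$ yields an independent reward in $[0,1]$ with mean $\mu_{i,j}$, and blocks the arm in rounds $t+1,\dots,t+d_i-1$. The integer delays $d_i\geq1$ are known, and $\dm=\max_id_i$. All arms are initially available. We write $\Rew^\pi(T)$ for the expected reward of an algorithm $\pi$ in $T$ rounds.

\paragraph{Optimal online policy.}
Let $\Opt(T)$ be the largest expected reward of a policy that knows the means and $T$, but not the future contexts. Define
\[
V^*=\sup_{T\geq1}\frac{\Opt(T)}{T+\dm-1}.
\]
A $T$-round policy can be repeated with breaks of $\dm-1$ rounds, so $V^*=\lim_{T\to\infty}\Opt(T)/T$. If all delays in $S\subseteq\A$ are at most $D$, then playing the best arm of $S$ once every $D$ rounds shows that
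\begin{equation}\label{eq:oneround}
\sum_{j\in\C}f_j\max_{i\in S}\mu_{i,j}\leq D\,V^* .
\end{equation}

\paragraph{Efficient algorithms.}
An algorithm runs in \emph{polynomial time} if its preprocessing time and its expected time per round are polynomial in $k$, $m$ and $\dm$. Real arithmetic, exponentials, logarithms and uniform samples have unit cost. Linear programs are solved in time polynomial in their encoding length.

\paragraph{Approximate regret.}
When the means are unknown, the \emph{$\alpha$-regret} of $\pi$ is $\alpha\,\Opt(T)-\Rew^\pi(T)$.

\section{The full-information problem}\label{sec:full}
Throughout, $1/\eps\geq30$ is a fixed integer. We assume that $f_j\geq\eps/(m\dm)$ for all $j$. Lemma~\ref{lem:smooth} removes this assumption at the cost of a factor $1-2\eps$. Complete proofs for this section are in Appendix~\ref{app:full}.

\subsection{LP upper bound}
Let $L_0=1/\eps$ and $L_{\ell+1}=L_\ell^{30}$. A \emph{split} consists of a number $L\in\{L_0,\dots,L_{1/\eps-1}\}$ and a set $H$ of at most $L$ arms, each of delay at most $L$. The arms of $H$ are \emph{heavy} and the others are \emph{light}. Put $\zeta=L^{-30}$.

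A \emph{heavy state} is a vector $h\in\prod_{i\in H}\{0,\dots,d_i-1\}$ of remaining blocking times. Its \emph{actions} are $\emptyset$ and the arms $i\in H$ with $h_i=0$. Action $i$ leads to the state $h\oplus i$, obtained by decreasing all positive coordinates by one and, if $i\neq\emptyset$, setting coordinate $i$ to $d_i-1$. For each split we consider the following program in nonnegative variables $x,\nu,\varphi$, where $z_i=\sum_jf_jx_{i,j}$:
\begin{align}
\textbf{maximize: }&\sum_{i\in\A}\sum_{j\in\C}f_j\mu_{i,j}x_{i,j}\quad\textbf{s.t.}\tag{\textbf{LP}}\label{lp}\\
&\sum_{i\in\A}x_{i,j}\leq1&&\forall j,\tag{\textbf{C1}}\label{c1}\\
&z_i\leq\zeta,\qquad x_{i,j}\leq1-(d_i-1)z_i&&\forall i\notin H,\ \forall j,\tag{\textbf{C2}}\label{c2}\\
&x_{i,j}=\sum_h\varphi(h,j,i)&&\forall i\in H,\ \forall j,\tag{\textbf{C3}}\label{c3}\\
&\sum_{h'}\nu(h')=1,\qquad\sum_{\text{actions }i}\varphi(h,j,i)=\nu(h)&&\forall h,\ \forall j,\tag{\textbf{C4}}\label{c4}\\
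&\nu(h')=\sum_{h,j,i:\ h\oplus i=h'}f_j\,\varphi(h,j,i)&&\forall h'.\tag{\textbf{C5}}\label{c5}
\end{align}
Here $x_{i,j}$ is the probability of playing $i$ given context $j$. Constraints \eqref{c3}--\eqref{c5} describe an exact stationary policy for the heavy arms. Averaging \eqref{c2} over $j$ gives $z_i\leq1/d_i$ for every light arm.

\begin{lemma}\label{lem:lp}
For some split, the value of \eqref{lp} is at least $(1-\eps)V^*$.
\end{lemma}
We fix a split of largest value and an optimal solution for it, and write $X_j=\sum_{i\in H}x_{i,j}$.

\subsection{Scores and offsets}\label{sec:gibbs}
Let $\B$ be a set of arms, and let $E\subseteq\B\times\C$ contain at least one pair for each arm. Fix rates $\lambda_j>0$ with $\sum_j\lambda_j\leq1$, integers $\sigma_i\geq1$, and \emph{offsets} $w\in[0,\infty)^E$. A vector of \emph{scores} is a point $a\in\prod_{i\in\B}(-\sigma_i,\infty)$. Let $G_w$ be the probability measure with density $e^{-\Phi_w(a)}/Z(w)$, where
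\[
\Phi_w(a)=\sum_{j\in\C}\lambda_j\max\Big\{0,\ \max_{i:(i,j)\in E}(a_i-w_{i,j})\Big\}.
\]
Arm $i$ is \emph{idle} if $a_i>0$, and \emph{busy} otherwise. It \emph{wins} $j$ if $(i,j)\in E$ and $a_i-w_{i,j}$ is positive and attains the inner maximum. Ties have measure zero. One may think of $a_i$ as the time since the arm finished a job of length $\sigma_i$. Let $q_i(w)$ and $p_{i,j}(w)$ be the $G_w$-probabilities that $i$ is idle and that $i$ wins $j$.

Since $w\geq0$, the exact scores of busy arms do not affect $\Phi_w$. Write $(u,a_{-i})$ for $a$ with coordinate $i$ replaced by $u$, and define, for $u>0$,
\[
\psi_{i,j}(u;a)=\I\big(i\text{ wins }j\text{ at }(u,a_{-i})\big)\,e^{\Phi_w(0,a_{-i})-\Phi_w(u,a_{-i})},\qquad s_{i,j}(a)=\int_0^\infty\psi_{i,j}(u;a)\,du .
\]
The function $u\mapsto\Phi_w(u,a_{-i})$ tends to infinity and has derivative $\sum_j\lambda_j\I(i\text{ wins }j)$ almost everywhere. Hence
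\begin{equation}\label{eq:one}
\sum_j\lambda_js_{i,j}(a)=1\qquad\text{for all }i\text{ and }a.
\end{equation}
Multiplying by $\sigma_ie^{-\Phi_w(0,a_{-i})}/Z(w)$ and integrating over $a_{-i}$ gives
\begin{equation}\label{eq:little}
q_i(w)=1-\sigma_i\sum_j\lambda_jp_{i,j}(w).
\end{equation}
The next lemma is our substitute for independence.

\begin{lemma}\label{lem:key}
If $(i,j)\in E$ and $w_{i,j}=0$, then $p_{i,j}(w)\geq q_i(w)\big(1-\sum_{i'\neq i}p_{i',j}(w)\big)$.
\end{lemma}
\paragraph{Proof sketch.}
Conditioning on $a_i=\tau>0$ pushes the other scores up, which is the harmful correlation. However, in the stochastic order, it pushes them up by at most $\tau$. An idle arm therefore beats its rivals at least as often as all those rivals are below their offsets when it is busy.

\begin{lemma}\label{lem:offsets}
Let $y\in(0,1]^E$, put $Q_i=1-\sigma_i\sum_j\lambda_jy_{i,j}$, and suppose that
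\begin{equation}\label{eq:region}
Q_i>0\quad\text{and}\quad y_{i,j}\leq Q_i\Big(1-\sum_{i'\neq i}y_{i',j}\Big)\qquad\text{for all }(i,j)\in E.
\end{equation}
For any $\eta\in(0,1)$, one can compute offsets $w$ which, with probability at least $1-\eta$, satisfy $p_{i,j}(w)\geq y_{i,j}-\eta$ on all of $E$. One can also sample within total variation distance $\eta$ of $G_w$. Both tasks take time polynomial in $k$, $m$, $\max_i\sigma_i$, $1/\min_j\lambda_j$, $1/\min_Ey_{i,j}$ and $1/\eta$.
\end{lemma}
\paragraph{Proof sketch.}
We raise the offsets of pairs that win too often and lower those of pairs that win too rarely. A potential function bounds the number of steps. Lemma~\ref{lem:key} handles the pairs whose offsets cannot be lowered further.

\subsection{The algorithm: \alg}
\paragraph{Heavy arms.}
A \emph{controller} keeps a state $h$, which is a heavy state or an extra state \textsf{off}, with $\textsf{off}\oplus\emptyset=\textsf{off}$. Let $\nu_0$ give mass $\frac34\nu(h)$ to each heavy state and mass $\frac14$ to \textsf{off}. Let $\delta=L^{-3}$. In every round, an independent coin selects one of three steps.
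\begin{itemize}
\item \emph{Reset}, with probability $\delta$: draw a new state from $\nu_0$.
\item \emph{Rest}, with probability $\eps\delta$: move to $h\oplus\emptyset$.
\item \emph{Normal step}, otherwise: given the context $j$, draw action $i$ with probability $\varphi(h,j,i)/\nu(h)$, taking $i=\emptyset$ if $h=\textsf{off}$ or $\nu(h)=0$. Move to $h\oplus i$. If $i\in H$, \emph{request} arm $i$. If $i=\emptyset$, \emph{pass} the context to the light arms.
\end{itemize}
Nothing is requested or passed in a reset or a rest. Because of the resets, the controller has a unique stationary law $\bar\nu$, and we restrict it to the support of $\bar\nu$. For one step started from $\bar\nu$, define
\[
r_j=\Pro(\text{pass}\mid C_t=j),\qquad\lambda_j=f_jr_j,\qquad g_j(h)=\Pro(C_t=j\text{ and pass}\mid\text{the new state is }h).
\]
\begin{lemma}\label{lem:controller}
In stationarity, arm $i\in H$ is requested under context $j$ with conditional probability at least $\frac34(1-2\eps)x_{i,j}$. Moreover, with $M=5L^4$,
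\[
r_j\geq(1-2\eps)\big(1-\tfrac34X_j\big)\geq\tfrac15,\qquad\sum_h\bar\nu(h)g_j(h)=\lambda_j,\qquad g_j(h)\leq M\lambda_j .
\]
\end{lemma}

\paragraph{Targets for the light arms.}
For each light arm, let
\[
b_i=\max\{z_i,\zeta/d_i\},\qquad n_i=\lceil\eps/b_i\rceil,\qquad\sigma_i=d_i+3n_i .
\]
Note that $b_i\leq\min\{\zeta,1/d_i\}$. We first remove very small entries of $x$. For each context $j$, call a light arm \emph{small} if $x_{i,j}<\eps b_i$. Go through the small arms in order of decreasing $\mu_{i,j}$, setting $\tilde x_{i,j}=\eps b_i$, until the mass assigned is at least the total $x$-mass of the small arms. The remaining small arms get $\tilde x_{i,j}=0$, and the other light arms keep $\tilde x_{i,j}=x_{i,j}$. No prefix of the order loses mass, so
\begin{equation}\label{eq:round}
\tilde x_{i,j}\leq x_{i,j}+\eps b_i,\qquad\sum_{i\notin H}\tilde x_{i,j}\leq1-X_j+\eps,\qquad\sum_{i\notin H}\mu_{i,j}\tilde x_{i,j}\geq\sum_{i\notin H}\mu_{i,j}x_{i,j}.
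\end{equation}
Let $E$ be the support of $\tilde x$, and let $\B$ be the set of arms that appear in $E$. On $E$ we have $\tilde x_{i,j}\geq\eps b_i$.

\begin{lemma}\label{lem:targets}
For $\beta=\frac34-12\eps$, the targets $y_{i,j}=\beta\tilde x_{i,j}/r_j$ satisfy \eqref{eq:region}.
\end{lemma}

\paragraph{Compensating clocks.}
Each context $j$ defines two operations on the scores.
\begin{itemize}
\item The Markov kernel $A_j$ redraws the score of the winner $i$ of $j$ uniformly from $(-\sigma_i,-\sigma_i+1]$. If there is no winner, it does nothing.
\item Under the continuous-time generator $R_j$, each busy arm $i$ \emph{ticks} at rate $s_{i,j}(a)$. If $a_i\leq-1$, a tick adds one to $a_i$. If $a_i\in(-1,0]$, it replaces $a_i$ by a positive score with density $\psi_{i,j}(\cdot\,;a)/s_{i,j}(a)$.
\end{itemize}
Thus a winner needs $\sigma_i$ ticks to become idle again. After each round, the algorithm simulates a \emph{pause}, in which the scores evolve under $R^h=\sum_jg_j(h)R_j$, where $h$ is the new controller state. Pauses are internal computations and consume no rounds.

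\begin{algorithm}[h]
\DontPrintSemicolon
Solve \eqref{lp} for every split, keep the best solution, and compute $\bar\nu,\lambda,g,\sigma,y$.\;
Compute offsets $w$ by Lemma~\ref{lem:offsets}, with $\eta=\eps^2\zeta/\dm$.\;
Draw $h\sim\bar\nu$ and, independently, draw $a$ within total variation distance $\eta$ of $G_w$.\;
\For{$t=1,2,\dots$}{
 Observe $j=C_t$ and update $h$ by one step of the controller.\;
 \lIf{a heavy arm is requested}{play it if it is available.}
 \If{$j$ is passed and some arm $i$ wins $j$}{
  Play $i$ if it is available. In either case, apply $A_j$ to $a$.\;}
 Let $a$ evolve under $R^h$ for an independent exponential time of mean $1$.\;}
\caption{\alg}
\end{algorithm}

\subsection{Analysis of the approximation ratio}
The next two lemmas concern the \emph{ideal run}, in which $w$ is fixed and the initial scores have law exactly $G_w$.

\begin{lemma}\label{lem:stat}
At the start of every round of the ideal run, $(h,a)$ has law $\bar\nu\otimes G_w$.
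\end{lemma}
\paragraph{Proof sketch.}
The generator $R_j$ restores exactly the probability mass that $A_j$ displaces. Given the new controller state $h$, the kernel $A_j$ has just been applied with probability $g_j(h)$, which is the weight of $R_j$ in the pause.

\begin{lemma}\label{lem:clock}
For every $i\in\B$ and every round of the ideal run, the probability that $i$ starts the round idle but blocked is at most $b_i^2$.
\end{lemma}
\paragraph{Proof sketch.}
By \eqref{eq:one}, the speed of the clock averages to one over $h$, whatever the scores are. Resets mix $h$ without moving the scores. This gives exponential concentration, although we have no bound on the mixing time of the scores.

\begin{theorem}\label{thm:main}
For every fixed $\eps$, the algorithm \alg, applied after the reduction of Lemma~\ref{lem:smooth}, runs in polynomial time. On every instance, its expected reward in every round is at least $(\frac34-19\eps)V^*$. In particular, for all $T$,
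\[
\Rew^{\text{\alg}}(T)\geq\Big(\frac34-19\eps\Big)\frac{T}{T+\dm-1}\,\Opt(T).
\]
\end{theorem}

\section{The bandit problem}
\subsection{The bandit algorithm: \ucb}
The guarantee of Theorem~\ref{thm:main} holds from the first round, so restarting is cheap. We divide time into episodes of length $B=\dm/\eps$. Suppose that, before episode $n$, the pair $(i,j)$ has been played $N_{i,j}$ times, with empirical mean $\hat\mu_{i,j}$. We set
\[
\bar\mu_{i,j}=\min\Big\{1,\ \hat\mu_{i,j}+\sqrt{2\ln(2kmnB)/N_{i,j}}\Big\},
\]
with $\bar\mu_{i,j}=1$ if $N_{i,j}=0$. In the episode, \ucb runs a fresh copy of the algorithm of Theorem~\ref{thm:main} with means $\bar\mu$ for $B-\dm$ rounds, and then skips $\dm$ rounds. It does not need to know $T$.

\subsection{Analysis of the $\alpha$-regret}
\begin{theorem}\label{thm:bandit}
For $\alpha=\frac34-21\eps$ and every $T$, the $\alpha$-regret of \ucb is at most
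\[
C\left(\frac{km\dm}{\eps}+\min\left\{\sqrt{kmT\ln(2kmT)},\ \ \frac{km}{\eps V^*}\ln\frac{2km}{\eps V^*}\right\}\right),
\]
where $C$ is a universal constant.
\end{theorem}
The proof is in Appendix~\ref{app:bandit}. The bound involves no suboptimality gaps. It is uniform in $T$ because the planner exceeds the ratio $\alpha$ by $\eps$, and this surplus eventually pays for exploration.

\section{Hardness of the online problem}
We give two limits on further improvement, both proved in Appendix~\ref{app:hard}. The first applies to any algorithm whose reward is compared with \eqref{lp}.

\begin{proposition}\label{prop:gap}
For every fixed $\eps$, there are instances with three arms and two contexts on which $V^*$ is at most $15/19+o(1)$ times the value of \eqref{lp}, as $\dm\to\infty$.
\end{proposition}

The second builds on the hard instance of \cite{BPCS21}, in which an arm chooses between a frequent small reward and waiting for a rare large one. When rare contexts are shared among arms, these choices encode a constraint satisfaction problem.

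\begin{theorem}\label{thm:hard}
It is NP-hard to approximate $V^*$ within any constant factor greater than $84/85$, and Unique-Games-hard to approximate it within $0.878$. Both statements hold when all delays are equal and polynomially bounded.
\end{theorem}
On these instances the reward of a polynomial-time policy can be estimated by simulation, so the same barriers apply to policies, under randomized reductions. A proof of the Unique Games Conjecture has recently been announced \cite{OAI26}. We do not rely on it.

\appendix
\section{Known results}
We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum.

\begin{fact}[Holley--Preston inequality \cite{P74,KR80}]\label{fact:holley}
Let $\gamma,\gamma'$ be probability densities on $\mathbb R^n$ with $\gamma(v\vee v')\gamma'(v\wedge v')\geq\gamma(v)\gamma'(v')$ for all $v,v'$. Then $\int_D\gamma\leq\int_D\gamma'$ for every measurable decreasing set $D$.
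\end{fact}

\begin{fact}[Log-concave sampling \cite{LV07}]\label{fact:sample}
Let $\Phi$ be a convex $1$-Lipschitz function, given by an evaluation oracle, on a box in $\mathbb R^n$ with side lengths in $[1,R]$. One can sample within total variation distance $\eta$ of the density proportional to $e^{-\Phi}$ in time polynomial in $n$, $R$ and $1/\eta$.
\end{fact}

\begin{fact}[\cite{H01}]\label{fact:cut}
It is NP-hard to approximate the maximum cut of a graph within any constant factor greater than $16/17$.
\end{fact}

\begin{fact}[\cite{R08}]\label{fact:rag}
Fix a payoff function on $\{0,1\}^r$. An instance is a distribution on $r$-tuples of variables, and its optimum is the largest expected payoff of an assignment. Its basic semidefinite relaxation assigns to each tuple a distribution on $\{0,1\}^r$, such that all one- and two-variable marginals are inner products of a common system of vectors. If some instance has relaxation value at least $c$ and optimum at most $s$, then for every $\eta>0$ it is Unique-Games-hard to distinguish optimum at least $c-\eta$ from optimum at most $s+\eta$.
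\end{fact}

\section{Full-information problem: omitted proofs}\label{app:full}

\subsection{Proof of Theorem \ref{thm:main}}
We start by removing the assumption on $f$.

\begin{lemma}\label{lem:smooth}
Given an instance $I$, let $\kappa=\eps/\dm$, and let $I'$ have the same delays, context probabilities $f'_j=(1-\kappa)f_j+\kappa/m$, and means $\mu'_{i,j}=(1-\kappa)f_j\mu_{i,j}/f'_j$. Every full-information policy for $I'$ can be run on $I$ without decreasing its expected reward in any round. Moreover, $V^*(I')\geq(1-2\eps)V^*(I)$.
\end{lemma}
\begin{proof}
Since the means are known, we may assume that policies ignore realized rewards. To run a policy for $I'$ on $I$, replace the context by a uniform one with probability $\kappa$ before showing it to the policy. The rounds without replacement already earn the reward of the policy on $I'$, because $(1-\kappa)f_j\mu_{i,j}=f'_j\mu'_{i,j}$.

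Conversely, let $\pi$ be a policy for $I$. On $I'$, label a round with context $j$ as \emph{fake} with probability $\kappa/(mf'_j)$. Simulate $\pi$, giving it a fresh sample from $f$ in fake rounds and the actual context in the others. The labels are i.i.d.\ with mean $\kappa$. The simulated contexts are i.i.d.\ from $f$ and independent of the labels.

In every round, try to play the response of $\pi$, in its current simulated state, to the actual context. In a round that is not fake, we take this response to be the simulated move. The attempt succeeds if none of the previous $\dm-1$ rounds was fake. This event has probability at least $1-\eps$, and is independent of the simulated history and of the current context. So we earn at least $(1-\eps)(1-\kappa)$ times the reward of $\pi$.
\end{proof}

It now suffices to prove the bound $(\frac34-17\eps)V^*$ when $f_j\geq\eps/(m\dm)$ for all $j$. Consider a round $t$ of the ideal run, with offsets that satisfy the conclusion of Lemma~\ref{lem:offsets}. The context $C_t$ is independent of everything that precedes it.

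\paragraph{Light arms.}
Let $(i,j)\in E$. Both $\eta$ and $b_i^2$ are at most $\eps^2b_i\leq\eps\tilde x_{i,j}$. By Lemma~\ref{lem:stat}, given $C_t=j$, the context is passed and won by $i$ with probability
\[
r_jp_{i,j}(w)\geq\beta\tilde x_{i,j}-\eta .
\]
A winner is idle. By Lemma~\ref{lem:clock}, arm $i$ is therefore played with conditional probability at least $(\beta-2\eps)\tilde x_{i,j}$. By \eqref{eq:round}, the light arms earn at least $\frac34-14\eps$ times their part of the objective of \eqref{lp}.

\paragraph{Heavy arms.}
By Lemma~\ref{lem:controller}, the requests are worth at least $\frac34(1-2\eps)$ times the heavy part of the objective. After a play of $i$, the coordinate $h_i$ stays positive for $d_i-1$ rounds unless a reset occurs. So a request can fail only if one of the previous $L$ rounds was a reset, which has probability at most $\delta L$. By \eqref{eq:oneround}, failures cost at most $\delta L\cdot LV^*\leq\eps V^*$.

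\paragraph{Preprocessing errors.}
Conditionally on the offsets and the initial state, the expected reward of round $t$ lies in $[0,\dm V^*]$, by \eqref{eq:oneround}. Failure of the offset search and the sampling error thus cost at most $2\eta\dm V^*\leq\eps V^*$ together. By Lemma~\ref{lem:lp}, the expected reward is at least
\[
\big(\tfrac34-14\eps\big)(1-\eps)V^*-2\eps V^*\geq\big(\tfrac34-17\eps\big)V^* .
\]

\paragraph{Running time.}
For fixed $\eps$, there are polynomially many splits, each with a constant number of heavy states. We have $\lambda_j\geq\eps/(5m\dm)$, $y_{i,j}\geq\beta\eps\zeta/\dm$ on $E$, and $\sigma_i=\mathcal O(\dm/\zeta)$. So Lemma~\ref{lem:offsets} takes polynomial time. By \eqref{eq:one} and Lemma~\ref{lem:controller}, each arm ticks at rate at most $M$, and a pause contains at most $kM$ ticks in expectation. Each function $\psi_{i,j}(\cdot\,;a)$ is piecewise exponential with at most $m+1$ pieces, so it can be integrated and sampled explicitly. \qed

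\subsection{Proof of Lemma \ref{lem:lp}}
Fix $T$ and an optimal $T$-round policy, and append $\dm-1$ skipped rounds. Let $N=T+\dm-1$, and let $x_{i,j}$ be the average over $t\in[N]$ of the probability that $i$ is played in round $t$, given $C_t=j$. The objective value is $\Opt(T)/N$, and \eqref{c1} holds.

Every play of $i$ blocks it in exactly $d_i-1$ of the $N$ rounds, so its average probability of being available is $1-(d_i-1)z_i$. Availability is independent of the current context. Hence $x_{i,j}\leq1-(d_i-1)z_i$, and $z_i\leq1/d_i$, for all arms.

The $1/\eps$ sets $\{i:1/L_{\ell+1}<z_i\leq1/L_\ell\}$ are disjoint, so one of them contributes at most an $\eps$ fraction of the objective. Set its variables to zero, and let $L=L_\ell$ and $H=\{i:z_i>1/L\}$. Since $\sum_iz_i\leq1$ and $d_i\leq1/z_i$, this is a split, and \eqref{c2} holds.

Let $\nu(h)$ be the average probability that the heavy state is $h$. Let $\varphi(h,j,i)$ be the average probability, given $C_t=j$, that the state is $h$ and the heavy action is $i$. Then \eqref{c3} holds by definition, and \eqref{c4} holds because the state is independent of $C_t$. Constraint \eqref{c5} holds because the state is zero in both rounds $1$ and $N+1$. Thus the best split has value at least $(1-\eps)\Opt(T)/N$ for every $T$. \qed

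\medskip
If all delays are at least $\eps^{-30}$, then $z_i\leq L_0^{-30}$ for all $i$, so the split $(L_0,\emptyset)$ suffices. All parameters of the algorithm are then polynomial in $1/\eps$.

\subsection{Proof of Lemma \ref{lem:key}}
For $\tau\geq0$, let $\gamma_\tau$ be the conditional density of $v=(a_{i'}-\tau)_{i'\neq i}$, given $a_i=\tau$. Subtracting $\tau$ from each maximum in $\Phi_w$ shows that $\gamma_\tau(v)$ is proportional to $\Gamma(-\tau,v)$, where, with the convention $v_i=0$,
\[
\Gamma(\theta,v)=\prod_{i'\neq i}\I\big(v_{i'}-\theta>-\sigma_{i'}\big)\cdot\exp\Big(-\sum_{j'}\lambda_{j'}\max\Big\{\theta,\ \max_{i':(i',j')\in E}(v_{i'}-w_{i',j'})\Big\}\Big).
\]
We claim that $\Gamma(\omega\vee\omega')\Gamma(\omega\wedge\omega')\geq\Gamma(\omega)\Gamma(\omega')$ for all $\omega=(\theta,v)$ and $\omega'=(\theta',v')$. Each set $\{v_{i'}-\theta>-\sigma_{i'}\}$ is closed under $\vee$ and $\wedge$. Each outer maximum $J$ in the exponent satisfies
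\[
J(\omega\vee\omega')=\max\{J(\omega),J(\omega')\},\qquad J(\omega\wedge\omega')\leq\min\{J(\omega),J(\omega')\}.
\]
Adding these relations proves the claim.

Taking $\theta=0$ and $\theta'=-\tau$ gives $\gamma_0(v\vee v')\gamma_\tau(v\wedge v')\geq\gamma_0(v)\gamma_\tau(v')$. The set
\[
D=\{v:\ v_{i'}\leq w_{i',j}\text{ for all }i'\neq i\text{ with }(i',j)\in E\}
\]
is decreasing. By Fact~\ref{fact:holley}, $\int_D\gamma_\tau\geq c$ for all $\tau>0$, where $c=\int_D\gamma_0$.

Since $w_{i,j}=0$, given $a_i=\tau>0$, arm $i$ wins $j$ exactly when $v\in D$, up to a null set. Therefore
\[
p_{i,j}\geq q_i\,c .
\]
Given $a_i\leq0$, the vector $a_{-i}$ has density $\gamma_0$, and $j$ has no winner exactly when $a_{-i}\in D$. Therefore
\[
1-p_{i,j}-\sum_{i'\neq i}p_{i',j}=(1-q_i)\,c .
\]
Combining the two relations gives $(1-q_i)p_{i,j}\geq q_i\big(1-p_{i,j}-\sum_{i'\neq i}p_{i',j}\big)$. Adding $q_ip_{i,j}$ to both sides completes the proof. \qed

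\subsection{Proof of Lemma \ref{lem:offsets}}
Write $\sigma=\max_i\sigma_i$, $\lambda=\min_j\lambda_j$, $y_{\min}=\min_Ey_{i,j}$ and $W=\max_Ew_{i,j}$.

\paragraph{Sampling.}
Let $S$ be exponential with rate $\lambda$. Every arm appears in $E$, so $e^{-\Phi_w(a)}\leq\Pro(\max_ia_i\leq W+S)$. Also, $\Phi_w=0$ when all arms are busy. Integrating and using Minkowski's inequality gives
\[
1\leq Z(w)\leq\E(\sigma+W+S)^k\leq(\sigma+W+k/\lambda)^k .
\]
In the same way, $G_w(\max_ia_i>W+R)\leq e^{-\lambda R}(\sigma+W+R+k/\lambda)^k$. When $W$ is polynomially bounded, we may thus truncate to a box of polynomial size and apply Fact~\ref{fact:sample}. Repeated sampling estimates all the $p_{i,j}(w)$ to any inverse-polynomial accuracy and failure probability.

\paragraph{A potential.}
Let $F(w)=\ln Z(w)-\sum_{(i,j)\in E}\lambda_jy_{i,j}w_{i,j}$. Then
\[
\frac{\partial F}{\partial w_{i,j}}=\lambda_j\big(p_{i,j}(w)-y_{i,j}\big),\qquad F(0)\geq0,\qquad F(w)\leq k\ln(\sigma+W+k/\lambda)-\lambda y_{\min}W .
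\]
In particular, $\sup F$ is polynomially bounded.

The probability $p_{i,j}$ is $2$-Lipschitz in $w_{i,j}$. Indeed, raising $w_{i,j}$ by $\xi$ lowers $\Phi_w$ pointwise by an amount in $[0,\xi]$, so $G_w$ moves by at most $\xi$ in total variation. The event that $i$ wins $j$ changes only when $a_i$ lies in an interval of length $\xi$ determined by $a_{-i}$. The conditional density of $a_i$ is nonincreasing, and constant on $(-\sigma_i,0]$, so it is at most one.

\paragraph{Local search.}
Let $\xi=\eta/(5(\sigma+k))$, and start at $w=0$. In each step, estimate all the $p_{i,j}(w)$ within $\xi$. If some estimate exceeds $y_{i,j}+4\xi$, raise that offset by $\xi$. Otherwise, if some estimate is below $y_{i,j}-4\xi$ and $w_{i,j}>0$, lower that offset by $\xi$. Otherwise, stop.

When the estimates are accurate, each step increases $F$ by at least $\lambda\xi^2$. The number of steps, and hence $W$, is then polynomially bounded. We abort if this bound is exceeded, and take enough samples that all estimates are accurate with probability at least $1-\eta$.

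At termination, $p_{i,j}\leq y_{i,j}+5\xi$ on $E$, and $p_{i,j}\geq y_{i,j}-5\xi$ wherever $w_{i,j}>0$. Suppose that $w_{i,j}=0$. By \eqref{eq:little},
\[
q_i\geq Q_i-5\sigma\xi,\qquad1-\sum_{i'\neq i}p_{i',j}\geq\Big(1-\sum_{i'\neq i}y_{i',j}\Big)-5k\xi .
\]
Both left-hand sides, as well as $Q_i$ and $1-\sum_{i'\neq i}y_{i',j}$, lie in $[0,1]$. Lemma~\ref{lem:key} and \eqref{eq:region} now give $p_{i,j}\geq y_{i,j}-5(\sigma+k)\xi=y_{i,j}-\eta$. \qed

\subsection{Proof of Lemma \ref{lem:controller}}
Let $P$ be the transition matrix of a normal step, and let $\rho=1-\delta-\eps\delta$. By \eqref{c5}, $\nu_0P=\nu_0$. Stationarity gives $\bar\nu\geq\delta\nu_0+\rho\,\bar\nu P$ coordinatewise. Iterating, we obtain
\[
\bar\nu\geq\delta\sum_{n\geq0}\rho^n\nu_0=\frac{\nu_0}{1+\eps},\qquad\text{and so}\qquad\rho\,\bar\nu\geq(1-2\eps)\nu_0 .
\]
Given context $j$, a normal step from $\nu_0$ requests $i$ with probability $\frac34x_{i,j}$, and passes with probability $1-\frac34X_j$. This proves the claims on requests and on $r_j$. The identity for $\lambda_j$ is the law of total probability.

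Finally, a pass and a rest lead from a given state to the same new state. Hence
\[
\bar\nu(h')g_j(h')\leq f_j\sum_{h:\,h\oplus\emptyset=h'}\bar\nu(h)\leq\frac{f_j\,\bar\nu(h')}{\eps\delta}.
\]
Since $f_j\leq5\lambda_j$ and $1/(\eps\delta)\leq L^4$, we get $g_j(h')\leq M\lambda_j$. \qed

\subsection{Proof of Lemma \ref{lem:targets}}
Fix $(i,j)\in E$, and put $u=\beta\tilde x_{i,j}$ and $\tilde z_i=\sum_{j'}f_{j'}\tilde x_{i,j'}$. By \eqref{eq:round}, $\tilde z_i\leq z_i+\eps b_i\leq2b_i$. Using $b_i\leq1/d_i$, $8b_i\leq\eps$ and \eqref{c2}, we have
\[
\sigma_i\tilde z_i=(d_i-1)\tilde z_i+(1+3n_i)\tilde z_i\leq(d_i-1)z_i+\eps+\Big(4+\frac{3\eps}{b_i}\Big)2b_i\leq1-x_{i,j}+8\eps\leq1-\tilde x_{i,j}+9\eps .
\]
Therefore $Q_i=1-\beta\sigma_i\tilde z_i\geq\frac14+5\eps+u$. By Lemma~\ref{lem:controller} and \eqref{eq:round},
\[
r_j\Big(1-\sum_{i'\neq i}y_{i',j}\Big)\geq\big(1-\tfrac34X_j-2\eps\big)-\tfrac34(1-X_j+\eps)+u\geq\tfrac14-3\eps+u .
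\]
For $\eps\leq1/30$, we have $(\frac14+5\eps)(\frac14-3\eps)\geq\frac1{16}$. Applying the AM--GM inequality to each factor,
\[
Q_i\cdot r_j\Big(1-\sum_{i'\neq i}y_{i',j}\Big)\geq4u\sqrt{\big(\tfrac14+5\eps\big)\big(\tfrac14-3\eps\big)}\geq u=r_jy_{i,j}.
\]
Dividing by $r_j$ gives \eqref{eq:region}, and in particular $y_{i,j}\leq1$. \qed

\subsection{Proof of Lemma \ref{lem:stat}}
We first show that, for every context $j$,
\begin{equation}\label{eq:balance}
G_w(A_j-I+R_j)=0,
\end{equation}
where $I$ is the identity. Every jump of the generator $A_j-I+R_j$ changes a single coordinate. So it suffices to balance the jumps of each coordinate $i$, with $a_{-i}$ fixed. Put $c=e^{-\Phi_w(0,a_{-i})}/Z(w)$, which is the density of $G_w$ at every busy value of $a_i$. Note that $s_{i,j}$ and $\psi_{i,j}$ do not depend on $a_i$.
\begin{itemize}
\item At an idle value $u$, the outflow has density $\I(i\text{ wins }j)\,e^{-\Phi_w(u,a_{-i})}/Z(w)=c\,\psi_{i,j}(u;a)$. The inflow comes from the unit interval $(-1,0]$, and has the same density.
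\item At a value in $(-\sigma_i,-\sigma_i+1]$, the inflow comes from all idle values, and has density $\int_0^\infty c\,\psi_{i,j}(u;a)\,du=c\,s_{i,j}$. The outflow also has density $c\,s_{i,j}$.
\item At any other busy value, the inflow and the outflow both have density $c\,s_{i,j}$.
\end{itemize}
This proves \eqref{eq:balance}.

Let $P_*=\bar\nu\otimes G_w$, and let $K$ be the kernel on pairs $(h,a)$ of one round without its pause. The controller does not look at $a$. So the definition of $g_j$ and \eqref{eq:balance} give
\begin{equation}\label{eq:K}
(P_*K)(h,\cdot)=\bar\nu(h)\Big(G_w+\sum_jg_j(h)\,G_w(A_j-I)\Big)=\bar\nu(h)\,G_w(I-R^h).
\end{equation}
The generator $R^h$ has bounded rates, and running it for an exponential time of mean one is the kernel $(I-R^h)^{-1}$. The pause therefore restores the law $P_*$. \qed

\subsection{Proof of Lemma \ref{lem:clock}}
We may assume that $d_i\geq2$. If arm $i$ is idle but blocked at the start of round $t$, then it was played in one of the previous $d_i-1$ rounds and has ticked at least $\sigma_i$ times since. Call a round \emph{bad} if $i$ ticks at least $\sigma_i$ times during the next $d_i-1$ pauses, starting with the pause of that round. Then round $\max\{1,t-d_i+1\}$ is bad. By Lemma~\ref{lem:stat}, all rounds are bad with the same probability $p_{\mathrm{bad}}$, and it suffices to bound this number.

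\paragraph{Passing to continuous time.}
Let $R$ act as $R^h$ on the scores while fixing $h$. Consider the jump process on $(h,a)$ with generator $\Gen=K-I+R$. Its rounds occur at the points of a Poisson process $N$ of rate one, and the gaps between them are the pauses. By \eqref{eq:K}, $P_*\Gen=0$. We start the process from $P_*$.

Since Poisson arrivals see the stationary law, the expected number of bad rounds in $[0,1]$ is $p_{\mathrm{bad}}$. Let $\tau=d_i+n_i$, and let $Y$ be the number of ticks of $i$ in $[0,\tau]$. A bad round in $[0,1]$ implies the event
\[
\mathcal E=\{N(1,\tau]<d_i-1\}\cup\{Y\geq\sigma_i\}.
\]
As $\E[N[0,1]^2]=2$, the Cauchy--Schwarz inequality gives $p_{\mathrm{bad}}\leq\sqrt{2\Pro(\mathcal E)}$.

\paragraph{Concentration of the speed.}
While it is busy, arm $i$ ticks at speed $v(h,a)=\sum_jg_j(h)s_{i,j}(a)$. This function is defined at all states. Put $U=v-1$. By \eqref{eq:one} and Lemma~\ref{lem:controller},
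\[
|U|\leq M\qquad\text{and}\qquad\sum_h\bar\nu(h)U(h,a)=0\quad\text{for every }a.
\]
We use the Feynman--Kac method, as in \cite{W00}. The jump rates are bounded and $P_*$ is invariant, so $\Gen$ is a bounded operator on $L^2(P_*)$. Let $\chi$ be a real function of norm one. Let $\bar\chi(a)=\sum_h\bar\nu(h)\chi(h,a)$ and $\Delta=\|\chi-\bar\chi\|$.

By invariance, $-\langle\chi,\Gen\chi\rangle$ is half the expected sum of the squared jumps of $\chi$ per unit time. Resets occur at rate $\delta$ and leave $a$ unchanged. Counting only these jumps,
\[
-\langle\chi,\Gen\chi\rangle\geq\frac\delta2\,\E_{a\sim G_w}\E_{h'\sim\nu_0}\E_{h\sim\bar\nu}\big(\chi(h,a)-\chi(h',a)\big)^2\geq\frac\delta2\Delta^2,
\]
because the mean minimizes the expected squared deviation. Since $U$ has mean zero for each $a$,
\[
\langle\chi,U\chi\rangle=\E_{P_*}\big[U(\chi^2-\bar\chi^2)\big]\leq M\,\|\chi-\bar\chi\|\,\|\chi+\bar\chi\|\leq2M\Delta .
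\]
For $\theta>0$, it follows that $\langle\chi,(\Gen+\theta U)\chi\rangle\leq2\theta M\Delta-\delta\Delta^2/2\leq2\theta^2M^2/\delta$. Differentiating $\|e^{s(\Gen+\theta U)}1\|^2$ in $s$ and applying Gr\"onwall's inequality, we obtain
\[
\E\exp\Big(\theta\int_0^\tau U\Big)=\big\langle1,e^{\tau(\Gen+\theta U)}1\big\rangle\leq\exp\big(2\tau\theta^2M^2/\delta\big),
\]
where the integral is along the trajectory. Markov's inequality with $\theta=\delta n_i/(4\tau M^2)$ gives
\begin{equation}\label{eq:speed}
\Pro\Big(\int_0^\tau v\geq d_i+2n_i\Big)\leq\exp\Big(-\frac{\delta n_i^2}{8M^2\tau}\Big).
\end{equation}

\paragraph{Completing the proof.}
The ticks of $i$ have intensity at most $v$, so $\E\exp\big(\theta Y-(e^\theta-1)\int_0^\tau v\big)\leq1$ for all $\theta>0$. The Poisson Chernoff bounds therefore yield
\[
\Pro\Big(Y\geq\sigma_i,\ \int_0^\tau v\leq d_i+2n_i\Big)\leq e^{-n_i^2/(2\sigma_i)},\qquad\Pro\big(N(1,\tau]<d_i-1\big)\leq e^{-n_i^2/(2\sigma_i)} .
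\]
Since $n_i\geq\eps/b_i\geq\eps d_i$, we have $\tau\leq\sigma_i\leq2n_i/\eps$, and hence $n_i^2/\sigma_i\geq\eps^2/(2b_i)\geq1/(2L^2b_i)$. Recall that $L\geq30$ and $b_i\leq L^{-30}$. The exponents in these two bounds and in \eqref{eq:speed} thus all have absolute value at least
\[
\frac{\delta}{8M^2}\cdot\frac1{2L^2b_i}=\frac1{400L^{13}b_i}\geq\frac1{L^{15}b_i}\geq b_i^{-1/2}.
\]
We conclude that $p_{\mathrm{bad}}\leq\sqrt6\,\exp(-b_i^{-1/2}/2)\leq b_i^2$, where the last step uses $b_i\leq30^{-30}$. \qed

\section{Bandit problem: omitted proofs}\label{app:bandit}
\subsection{Proof of Theorem \ref{thm:bandit}}
We count only the complete episodes $n\leq T/B$. Call episode $n$ \emph{good} if, at its start, $|\hat\mu_{i,j}-\mu_{i,j}|\leq\sqrt{2\ln(2kmnB)/N_{i,j}}$ for all pairs with $N_{i,j}\geq1$. By Hoeffding's inequality and a union bound over the pairs and the values of $N_{i,j}$, it fails to be good with probability at most $(2kmnB)^{-3}$. The expected number of rounds in episodes that are not good is thus at most one.

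Every episode starts with all arms available. In a good episode $\bar\mu\geq\mu$, so the optimal rate for the means $\bar\mu$ is at least $V^*$. By Theorem~\ref{thm:main}, conditionally on the past, the expected sum of $\bar\mu_{i,j}$ over the plays of such an episode is at least
\[
(B-\dm)\big(\tfrac34-19\eps\big)V^*\geq B(\alpha+\eps)V^* .
\]

It remains to sum $\bar\mu_{i,j}-\mu_{i,j}$ over the plays in good episodes. The first $2B$ plays of each pair contribute at most $2kmB$ in total. At the $s$-th play of a pair, with $s>2B$, the count used by the episode is at least $s-B\geq s/2$. This play contributes at most $4\sqrt{\ln(2kmT)/s}$. There are at most $T$ plays, so by the Cauchy--Schwarz inequality these terms sum to at most $8\sqrt{kmT\ln(2kmT)}$.

Using $\Opt(T)\leq(T+\dm)V^*$ and $V^*\leq1$, we conclude that
\[
\alpha\,\Opt(T)-\Rew(T)\leq\mathcal O(kmB)+8\sqrt{kmT\ln(2kmT)}-\eps V^*T .
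\]
Dropping the last term gives the first bound. The last two terms have a positive sum only if $T=\mathcal O\big(\frac{km}{(\eps V^*)^2}\ln\frac{2km}{\eps V^*}\big)$. Substituting this into the square root gives the second bound. \qed

\section{Hardness results: omitted proofs}\label{app:hard}
\subsection{Proof of Proposition \ref{prop:gap}}
Take three arms of delay $d$. Context $1$ has probability $f=2/(d-1)$ and pays $1$ on every arm. Context $2$ pays nothing. For large $d$, the point $x_{i,1}=1/3$, $x_{i,2}=0$ is feasible with $H=\emptyset$, and has value $f$.

A set of rounds can be served if and only if any $d$ consecutive rounds contain at most three of them. Consider the policy that serves context $1$ whenever it can. By induction on $n$, it serves its $n$-th such context no later than any other policy does. It is therefore optimal.

Under this policy, the pattern of plays in the last $d-1$ rounds is a Markov chain. Give a pattern with $n$ plays the weight $\omega_n$. The balance equations reduce to
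\[
\omega_1=f(\omega_0+\omega_1),\qquad\omega_2=f(\omega_1+\omega_2),\qquad\omega_3=f\omega_2 .
\]
With $\omega_0=1$, the total weights $\binom{d-1}{n}\omega_n$ tend to $1,2,2,\frac43$ as $d\to\infty$. So all three arms are blocked with limiting probability $4/19$, and $V^*=(15/19+o(1))f$. \qed

\subsection{Proof of Theorem \ref{thm:hard}}
Let $\mathcal D$ be an explicitly given distribution on $r$-tuples $e$ from $[n]$. Let $c_v$ be the expected fraction of the entries of $e$ that equal $v$. Define
\[
\val=\max_{S\subseteq[n]}\Big\{\Pro_{e\sim\mathcal D}(e\text{ meets }S)+\sum_{v\notin S}c_v\Big\}.
\]
This is the optimum of a constraint satisfaction problem, whose payoff on $\{0,1\}^r$ is the OR of the bits plus the fraction of zeros.

\paragraph{The reduction.}
Fix a small constant $\eta>0$, and let $d=\lceil2n/\eta\rceil$ and $\kappa=\eta/d$. For each $v\in[n]$, create an arm of delay $d$ and a \emph{private} context of probability $(1-\kappa)/n$, which pays $\kappa dc_v\leq1$ on arm $v$. For each tuple $e$, create a \emph{test} context of probability $\kappa\mathcal D(e)$, which pays $1$ on the arms in $e$. All other rewards are zero. We claim that
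\begin{equation}\label{eq:reduction}
(1-\eta)\,\kappa\,\val\ \leq\ V^*\ \leq\ \frac d{d-1}\,\kappa\,\val .
\end{equation}

For the upper bound, take any $T$-round policy, and let $S_t$ be its set of available arms in round $t\leq T+d-1$. Given $S_t$, the test contexts pay at most $\kappa\,\Pro(e\text{ meets }S_t)$ in expectation. Spread each private reward of arm $v$ evenly over the $d-1$ rounds that the play blocks. Round $t$ then receives at most $\frac d{d-1}\kappa\sum_{v\notin S_t}c_v$. Adding the two contributions proves the upper bound.

For the lower bound, let $S$ attain $\val$. Use the arms of $S$ only for test contexts, and play every other arm on its private context whenever possible. An arm $v\notin S$ is played once every $d-1+n/(1-\kappa)\leq(1+\eta)d$ rounds on average, so it earns at least $(1-\eta)\kappa c_v$ per round. A test context finds all of $S$ available unless another test context arrived in the previous $d-1$ rounds, which has probability at most $\eta$. This proves \eqref{eq:reduction}.

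Since $\eta$ is arbitrary, it remains to show that $\val$ is hard to approximate.

\paragraph{NP-hardness.}
Let $r=2$, and let $\mathcal D$ be uniform on the edges of a graph. Then $\val=1+c/2$, where $c\geq1/2$ is the fraction of edges in a maximum cut. A $(1-\gamma)$-approximation of $\val$ determines $c$ up to a one-sided error of $\gamma(2+c)\leq5\gamma c$. For $\gamma<1/85$, this is NP-hard by Fact~\ref{fact:cut}.

\paragraph{Unique-Games-hardness.}
Let $r=5$, and let $\mathcal D$ be uniform on all tuples of distinct variables. As $n\to\infty$, the optimum tends to
\[
\max_{u\in[0,1]}(1-u^5+u)=1+4\cdot5^{-5/4}<1.535 .
\]
For the relaxation, give each tuple the following local distribution. With probability $1/16$, all five bits are one. Otherwise, a single uniformly chosen bit is one. Each bit is then one with probability $1/4$, and each pair of bits with probability $1/16$. These are the marginals of independent Bernoulli$(1/4)$ variables, whose indicator functions in $L^2$ supply the required vectors. The OR always holds, so the relaxation has value at least $1+3/4$. Since $1.535/1.75<0.878$, Fact~\ref{fact:rag} completes the proof. \qed

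\end{document}
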